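# KKT Points of Separable Quadratic Programs with a Fixed Number of Linear Constraints: CLS-completeness and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a KKT point is easy to compute when a nonconvex problem consists of trivial blocks joined by a fixed number of linear constraints. For a separable quadratic objective, box constraints and one coupling constraint, a nearly linear algorithm is known. We prove that with 513 coupling constraints the problem is CLS-complete, that is, as hard as for arbitrary quadratic programs. Firstly, a quadratic penalty whose Hessian is diagonal plus rank three is used to keep stationary points near a binary tree. Secondly, this tree is used to evaluate a whole Boolean circuit through a bounded number of linear forms. Thirdly, sixteen such evaluators are combined to simulate a smooth function on a square. In addition, the result is extended to box-constrained programs whose Hessian is diagonal plus constant rank. Finally, ramp-constrained economic dispatch with quadratic costs is shown to be CLS-complete in two settings: with time-invariant costs, and with period-dependent costs on a fixed horizon.

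## 1 Introduction

Consider the two-block problem

$$\min\{f(x)+\theta(y)\mid Ax+By=b,\ Cx+Dy\in\mathcal Z,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$

where $\mathcal X,\mathcal Y,\mathcal Z$ are bounded boxes and the feasible set is nonempty. The rows of $(A\ B)$ and $(C\ D)$ are the *coupling constraints*, and $m$ denotes their total number. We call (1.1) a *separable quadratic program* (separable QP) if its data are rational and $f$ and $\theta$ are sums of univariate quadratics, not necessarily convex.

Problems of this form arise when many agents share a few resources. In power systems, for example, the generating units interact only through one balance equation per period.

Jian, Ma, Xu and Han [1] proposed a monotone splitting SQP algorithm for (1.1). First, slack variables turn the inequalities into equations. Second, a quadratic model of the augmented Lagrangian is minimized in each block separately. Third, an Armijo search gives the next point. They prove that accumulation points yield KKT points, test the method on economic dispatch with a fixed horizon and a growing number of units, and leave iteration complexity for further study.

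Their setting suggests a question that comes before the analysis of any particular method. *If the blocks are as simple as possible and $m$ is fixed, can a KKT point of (1.1) be computed in polynomial time?*

For $m=1$ the answer is yes. Moré and Vavasis [2] treated strictly concave separable QPs, and Vavasis [3] found a local minimizer of any separable QP with $n$ variables in $O(n(\log n)^2)$ steps, although global minimization is NP-hard. For general QPs, Ye [4] computes an $\varepsilon$-KKT point with a polynomial dependence on $1/\varepsilon$.

On the other hand, high accuracy is hard in general. Fearnley, Goldberg, Hollender and Savani [5] proved that the KKT problem for smooth functions given by circuits is complete for the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. Babichenko and Rubinstein [6] obtained this for polynomials of degree five, and Fearnley et al. [7] for box-constrained QPs. Recent work treats unary coefficients [8], Hessians with two negative eigenvalues [9], and objectives without square terms [10].

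The reduction in [7] uses one square per gate of a circuit, so its separable form has a growing number of coupling constraints. The restrictions of [8] and [9] cannot lead to a fixed $m$, since each then makes the problem polynomial (Proposition 1). We know of no published result that decides the question for a fixed $m\ge2$.

This work gives a negative answer, unless all of CLS is solvable in polynomial time. Its results are the following.

(i) Computing a KKT point of a separable QP with $m=513$ is CLS-complete, even if $f$ is concave, $\theta$ is convex and $y$ has bounded dimension (Theorem 1).

(ii) The same holds for box-constrained QPs whose Hessian is a diagonal matrix plus a positive semidefinite matrix of rank at most 513 (Theorem 2).

(iii) Computing a KKT point of the dispatch model of [1] is CLS-complete already for quadratic costs. If the cost coefficients may vary with the period, this holds for a fixed horizon (Theorem 3).

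Section 2 motivates and describes the construction. Section 3 analyzes it, and Section 4 extends it. Section 5 treats economic dispatch, and Section 6 concludes.

**Notation.** We write $t_+=\max\{t,0\}$, and $\mathbf 1$ is the vector of ones. A point of a polytope is *stationary* for a function if no feasible direction has a negative one-sided derivative. For smooth functions these are exactly the KKT points. An inequality such as $\partial\Phi\le1$ refers to the left and right partial derivatives of $\Phi$ in every variable under consideration. Numbers are encoded in binary.

## 2 Motivation and construction

We reduce from the following problem, which is CLS-hard by [5, Theorem 4.1]. The input consists of rationals $\varepsilon,L>0$ and arithmetic circuits, evaluable in polynomial time, for a function $G:[0,1]^2\to\mathbb R$ and its gradient. Both are promised to be $L$-Lipschitz. The task is to find $\bar v\in[0,1]^2$ such that, for $k=1,2$,

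$$\bar v_k>0\Rightarrow\partial_kG(\bar v)\le\varepsilon,\qquad \bar v_k<1\Rightarrow\partial_kG(\bar v)\ge-\varepsilon.\tag{2.1}$$

We must extract the digits of a point and evaluate a circuit on them, using a bounded number of linear forms. No false stationary point may be created, not even a saddle point. One device, which we call a *reader*, does both jobs.

Call the weights $w_1,\dots,w_n$ *admissible* if

$$w_j\ge8+\sum_{k>j}|w_k|\quad\text{for all }j.\tag{2.2}$$

Put $W=\sum_jw_j$ and $z(\sigma)=\sum_j\sigma_jw_j$ for $\sigma\in\{\pm1\}^n$. Distinct sign vectors give values at least 16 apart.

A reader has an input $a$ with a known bound $|a|\le\bar a$. It has two *digit variables* $x_j^+,x_j^-\in[0,1]$ at each *level* $j$. Let $x(\sigma)$ be the vertex with $x_j^{\sigma_j}=1$ and $x_j^{-\sigma_j}=0$. The reader is meant to settle at $x(\sigma)$ whenever $a$ is close to $z(\sigma)$. Define

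$$s_j=x_j^++x_j^-,\qquad z=\sum_jw_j(x_j^+-x_j^-),\qquad \rho=\sum_jw_j(1-s_j),$$

$$R=a-z,\qquad e=(|R|-\rho-8)_+ .$$

The energy of the reader is $E=\Lambda P+Q$, where $\Lambda$ is large and

$$\begin{aligned}P&=\sum_jh_{jj}x_j^+x_j^-+\sum_{i<j}h_{ij}(1-s_i)s_j,\\ Q&=\tfrac12R^2-\tfrac12\sum_jw_j^2\big((x_j^+)^2+(x_j^-)^2\big)+\Gamma(2W-\rho)e.\end{aligned}\tag{2.3}$$

Here $\Gamma=2(\bar a+2W+1)$, and $2W-\rho\ge W$ on the cube. The coefficients of $P$ are required to satisfy

$$h_{ij}>0\quad(i\le j),\qquad h_{jj}\ge5\sum_{k>j}h_{jk}.\tag{2.4}$$

Informally, $P$ asks that the levels be filled in order, each on one side only. This describes a binary tree on the edges of the cube. The first two terms of $Q$ select a branch, and the last term pushes the reader out of a wrong subtree.

The main observation is that (2.4) is compatible with low rank. Take

$$h_{jj}=16^{-2j},\qquad h_{ij}=16^{-i-j}\big(2(j-i)^2-1\big)\quad(i<j).\tag{2.5}$$

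Since $2k^2-1\le7^{k-1}$, we have $\sum_{k>j}h_{jk}\le h_{jj}/9$, so (2.4) holds. With $\mu_k=\sum_jj^k16^{-j}s_j$,

$$\sum_jh_{jj}s_j^2-2\sum_{i<j}h_{ij}s_is_j=\sum_{i,j}16^{-i-j}\big(1-2(i-j)^2\big)s_is_j=\mu_0^2-4\mu_0\mu_2+4\mu_1^2 .$$

Therefore

$$P=\tfrac12(\mu_0-2\mu_2)^2+2\mu_1^2-2\mu_2^2-\tfrac12\sum_jh_{jj}\big((x_j^+)^2+(x_j^-)^2\big)+\text{linear terms}.\tag{2.6}$$

The *binary weights* $w_j=8\cdot2^{n-j}$ are admissible and will extract digits. The next lemma gives weights that evaluate a circuit. The idea of encoding a circuit in a superincreasing knapsack is due to Karloff and Ruzzo [11].

**Lemma 1.** *Let a Boolean circuit compute the binary digits of a number $V(\sigma^1,\sigma^2)\in[0,1)$ from $\sigma^1,\sigma^2\in\{\pm1\}^n$, and let $z(\cdot)$ refer to the binary weights. In polynomial time one can find admissible weights, with signed sum $z'(\cdot)$, and numbers $\alpha_0$ and $\alpha_1\ge\alpha_2\ge1$ with the following property. For all $\sigma^1,\sigma^2$ there is a sign vector $\tau$ such that*

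$$\alpha_0+\alpha_1z(\sigma^1)+\alpha_2z(\sigma^2)-z'(\tau)=V(\sigma^1,\sigma^2).$$

**Proof.** Assume that the circuit consists of NAND gates $1,\dots,N$ in topological order, with $+1$ meaning true. List the signs $\tau$ as follows: first the $2n$ inputs, then for each gate $i$ its output $\tau_{c(i)}$ followed by an auxiliary sign $\tau_{d(i)}$. Let $\tau_{a(i)},\tau_{b(i)}$ be the inputs of gate $i$. If its output is correct, the auxiliary sign can be chosen so that

$$S_i(\tau):=\tau_{a(i)}+\tau_{b(i)}+2\tau_{c(i)}+\tau_{d(i)}=1 .$$

Let $\tau_{o(l)}$ be the $l$-th output digit, so that $V=\sum_l2^{-l-1}(1+\tau_{o(l)})$. Put $\beta_i=16^{N+1-i}$ for $0\le i\le N$. The weights are the coefficients of

$$z'(\tau)=8\beta_0\sum_{j=1}^{2n}2^{2n-j}\tau_j+\sum_{i=1}^N\beta_iS_i(\tau)-\sum_l2^{-l-1}\tau_{o(l)} .$$

The claimed identity holds at the correct evaluation, with $\alpha_1=2^n\beta_0$, $\alpha_2=\beta_0$ and $\alpha_0=\sum_{i\ge1}\beta_i+\sum_l2^{-l-1}$.

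The gates after $i$ and the output terms have total absolute coefficient at most $\beta_i/3+1/2$. Hence each of the two signs of gate $i$ has a weight that exceeds the sum of all later absolute weights by at least $2\beta_i/3-1/2>8$. For an input sign the excess is at least $8\beta_0-\beta_0/3-1/2>8$. □

It remains to assemble the readers. Following the mesa construction of [7], we replace $G$ by an envelope of slightly tilted plateaus with steep walls, one at each grid point, and split the grid into four parity classes. Switching copies of a circuit on and off, and weighting successive stages by decreasing factors, go back to Krentel [12]; see also [6].

**Construction**

**Step 0** (Grid). Choose the least $n\ge1$ with $M:=8(2^n-1)\ge10L/\varepsilon$. Let $\eta$ be the largest power of two not exceeding $\min\{1/100,\ \varepsilon/(120LM)\}$. For $v\in[-M,M]^2$ write $\bar v=(v+M\mathbf 1)/(2M)$.

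For $g\in8\mathbb Z^2\cap[-M,M]^2$, let $\gamma(g)\in\{\pm1\}^2$ be the sign vector of $\nabla G(\bar g)$, with the sign of zero taken as $+1$. For $\gamma\in\{\pm1\}^2$ set

$$V(g,\gamma)=\eta\left\lfloor\frac1\eta\Big(\frac14+\frac{G(\bar g)-G(0)}{8L}\Big)\right\rfloor+\begin{cases}0,&\gamma=\gamma(g),\\ 1/2,&\gamma\ne\gamma(g).\end{cases}$$

Then $V\in[0,1)$. Put $V=0$ at grid points outside the square.

**Step 1** (Registers). Introduce a variable $v\in[-M,M]^2$. For each of the sixteen pairs $r=(o,\gamma)\in\{0,8\}^2\times\{\pm1\}^2$, form a *register* of three readers, whose quantities carry the index $k=1,2,3$. Its *sites* are the points $g=o+(z(\sigma^1),z(\sigma^2))$, where $z(\cdot)$ refers to the binary weights.

Readers 1 and 2 have binary weights and inputs $a_k=v_k-o_k$. Reader 3 has the weights given by Lemma 1 for the map $(\sigma^1,\sigma^2)\mapsto V(g,\gamma)$, and its input is $a_3=\alpha_0+\alpha_1z_1+\alpha_2z_2$. Each $\bar a$ is chosen to bound the input over the whole box of variables.

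**Step 2** (Scores). With $K=21(1+\alpha_1)$, the *score* of register $r$ is

$$\Psi_r=R_3-2+\eta(\gamma_1R_1+\gamma_2R_2)+20\big(\max_k|R_k|-5\big)_++K(\rho_1+\rho_2+\rho_3).\tag{2.7}$$

**Step 3** (Parameters). Let $L_1\ge1$ bound all $|\partial\Psi_r|$ and $|\partial Q_{r,k}|$, regarded as functions of $v$ and all digit variables. Put $\delta=\eta/(100L_1)$ and $L_2=3L_1/\delta^2$. Choose $\Lambda$ so that, in every reader,

$$\Lambda h_{ij}\ge8WL_2+W^2\qquad(i\le j).\tag{2.8}$$

**Step 4** (Objective). Introduce variables $\omega_r\in[\delta^3,1]$ with $\sum_r\omega_r\le1$, and minimize

$$F=\sum_r\big(\omega_r\Psi_r+\delta E_{r,1}+\delta E_{r,2}+\delta^2E_{r,3}\big).\tag{2.9}$$

**Remark 1.** The construction takes polynomial time. The function $V$ is polynomial-time computable, so a Boolean circuit for it can be built in polynomial time. The bounds $\bar a$ and $L_1$ can be read off from the coefficients and the box. Neither $Q$ nor $\Psi_r$ involves $\Lambda$, so Step 3 is not circular.

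## 3 Complexity analysis

We first study one reader under an external influence $\Phi$. Lemmas 2–5 use only the properties (2.4) and (2.8) of the coefficients $h_{ij}$.

**Lemma 2.** *Fix $a$ with $|a|\le\bar a$. Let $x$ be stationary for $\Lambda P+Q+\Phi$ on $[0,1]^{2n}$, and suppose that $|\partial(Q+\Phi)|\le L_2$ at $x$.*

*(i) We have $s_j\le1$ for all $j$, and hence $\rho\ge0$. If $s_j\ge7/8$, then $x_j^+x_j^-=0$.*

*(ii) If $\rho\le1$, $|R|\le6$ and $\partial\Phi\le1$, then $x=x(\sigma)$ for some $\sigma$.*

*(iii) If $|a-z(\sigma)|\le7$ and $|\partial\Phi|\le1$, then $x=x(\sigma)$.*

**Proof.** For a sign $\kappa$, the one-sided partial derivatives are

$$\frac{\partial P}{\partial x_j^\kappa}=h_{jj}x_j^{-\kappa}+\sum_{i<j}h_{ij}(1-s_i)-\sum_{k>j}h_{jk}s_k,\tag{3.1}$$

$$\frac{\partial Q}{\partial x_j^\kappa}=w_j\big(-\kappa R-w_jx_j^\kappa+\Gamma e+\nu\big).\tag{3.2}$$

The term $\nu$ comes from differentiating $e$. It is nonnegative, because $|R|-\rho$ is nondecreasing in every digit variable, and it vanishes if $|R|-\rho<8$. By stationarity, the objective has a nonpositive left derivative at each positive variable, and a nonnegative right derivative at each variable below 1.

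We prove (i) by induction on $j$. Suppose that $s_i\le1$ for $i<j$ and that $x_j^\kappa>0$. By (3.1), (2.4), (2.8) and $s_k\le2$,

$$x_j^{-\kappa}\le\frac25+\frac{L_2}{\Lambda h_{jj}}\le\frac25+\frac1{64}<\frac37 .$$

Thus $s_j<6/7$ if both variables of level $j$ are positive. Otherwise $s_j\le1$. This proves (i).

Next let $\sigma$ satisfy $|a-z(\sigma)|\le7$. Call level $i$ *wrong* if $x_i^{-\sigma_i}>0$, and put $\hat R_i=a-\sum_{k<i}w_k(x_k^+-x_k^-)$. If no level before $i$ is wrong, then

$$\hat R_i=a-z(\sigma)+\sum_{k\ge i}\sigma_kw_k+\sum_{k<i}\sigma_kw_k(1-s_k),$$

and (2.2) gives

$$\sigma_i\hat R_i\ge1-\sum_{k<i}w_k(1-s_k).\tag{3.3}$$

*Claim: if no level is wrong and $\partial\Phi\le1$, then $x=x(\sigma)$.*

In this case $|R|\le7+\rho$, so $e=\nu=0$. Suppose that $i$ is the first level with $s_i<1$. By (3.3),

$$-\sigma_iR-w_is_i\le-\sigma_i\hat R_i+\sum_{k>i}w_ks_k\le-1+\sum_{k>i}w_ks_k .$$

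The right derivative of the objective in $x_i^{\sigma_i}$ is therefore at most

$$-\sum_{k>i}(\Lambda h_{ik}-w_iw_k)s_k-w_i+1<0 .$$

This contradiction proves the claim.

For (ii), $\rho\le1$ gives $s_j\ge7/8$ for all $j$. By (i), each level has exactly one positive variable $x_j^{\sigma_j}$. Then $|a-z(\sigma)|\le|R|+\rho\le7$, and the claim applies.

For (iii), it suffices to exclude wrong levels. Suppose that $i$ is the first wrong level, and let $j\ge i$ be the last level with $s_j>0$. At level $j$, all terms of (3.1) are nonnegative. Stationarity at a positive variable of that level gives $1-s_k\le L_2/(\Lambda h_{kj})\le1/(8W)$ for $k<j$. Hence

$$\sum_{k<j}w_k(1-s_k)\le\tfrac18.\tag{3.4}$$

If $i=j$, then $\sigma_jR-w_jx_j^{-\sigma_j}=\sigma_j\hat R_j-w_jx_j^{\sigma_j}$. By (3.1)–(3.4), the left derivative in the positive variable $x_j^{-\sigma_j}$ is at least

$$(\Lambda h_{jj}-w_j^2)x_j^{\sigma_j}+\tfrac78w_j-1>0,$$

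which is impossible.

If $i<j$, then $x_i^{\sigma_i}=0$ by (i), and so $\sigma_iR\ge\sigma_i\hat R_i+w_is_i-\sum_{k>i}w_ks_k$. Subtracting $\rho$ and using (3.3) and (3.4), we get

$$|R|-\rho\ge1+w_i-\sum_{k>i}w_k-2\sum_{k\le i}w_k(1-s_k)\ge9-\tfrac14 .$$

Thus $e\ge1/2$. Since $|R|\le\bar a+W$, the left derivative at a positive variable of level $j$ is at least $w_j(-\bar a-2W+\Gamma/2)-1=w_j-1>0$. This is again impossible. □

We say that register $r=(o,\gamma)$ *reads* its site $g$ if

$$\rho_1=\rho_2=\rho_3=0,\qquad(R_1,R_2)=v-g,\qquad R_3=V(g,\gamma).$$

Its score is then

$$\Psi_r=V(g,\gamma)-2+\eta\gamma^\top(v-g)+20\big(\|v-g\|_\infty-5\big)_+.\tag{3.5}$$

Call $r$ *active* if $\omega_r>\delta^3$. Stationarity of $F$ in $\omega$ implies

$$r\text{ active}\ \Longrightarrow\ \Psi_r=\min_{r'}\Psi_{r'}\le0.\tag{3.6}$$

**Lemma 3.** *At a stationary point of $F$ the following hold.*

*(i) Every active register reads a site $g$ with $\|v-g\|_\infty\le6$.*

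*(ii) If any register has a site $g$ with $\|v-g\|_\infty\le7$, then it reads $g$.*

**Proof.** Freeze all variables except the digits of one reader, and divide $F$ by the factor of that reader in (2.9). We are then in the setting of Lemma 2, with

$$\Phi=\delta^{-1}\omega_r\Psi_r+\delta Q_{r,3}\quad(k=1,2),\qquad\Phi=\delta^{-2}\omega_r\Psi_r\quad(k=3).$$

In both cases $|\partial(Q+\Phi)|\le L_2$, so $\rho_k\ge0$.

The score is 21-Lipschitz in each $R_k$. Its derivative in a digit variable of weight $w_j$ is therefore at most $w_j(21+21\alpha_1-K)=0$. Hence $\partial\Phi\le\delta L_1\le1$ always. If $r$ is not active, then moreover $|\partial\Phi|\le2\delta L_1\le1$.

(i) Let $\mu=\max_k|R_k|$. By (3.6),

$$20(\mu-5)_++K(\rho_1+\rho_2+\rho_3)\le2+1.02\mu .$$

This forces $\mu\le6$, and then $\rho_k\le1$. By Lemma 2(ii), the three readers are at vertices $x(\sigma^1),x(\sigma^2),x(\sigma^3)$. The first two determine a site $g$ with $v-g=(R_1,R_2)$. For the vector $\tau$ of Lemma 1 we have $|z'(\sigma^3)-z'(\tau)|\le6+1<16$. So $\sigma^3=\tau$ and $R_3=V(g,\gamma)$.

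(ii) If the register is active, this follows from (i), because its sites are at least 16 apart. Otherwise apply Lemma 2(iii) to readers 1 and 2, and then to reader 3. □

**Lemma 4.** *At every stationary point of $F$, the point $\bar v$ satisfies (2.1).*

**Proof.** Every point of $8\mathbb Z^2$ within $\ell_\infty$-distance 7 of $v$ lies in $[-M,M]^2$ and is a site for one offset $o$. By Lemma 3(ii), all four registers with that offset read it. Some grid point is within distance 4 of $v$, and the corresponding scores are negative by (3.5). Hence $\sum_r\omega_r=1$, and the active registers have total weight at least $1-16\delta^3\ge1/2$.

Suppose that $v_1>-M$ and $\partial_1G(\bar v)>\varepsilon$. For every $v'$ in the square with $\|v'-v\|_\infty\le7$,

$$\partial_1G(\bar v')>\varepsilon-5L/M\ge\varepsilon/2.\tag{3.7}$$

Let $r=(o,\gamma)$ be active, and let $g$ be the site it reads.

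First, $\gamma=\gamma(g)$. Otherwise the register $(o,\gamma(g))$ would have a score smaller by at least $1/2-28\eta>0$, contrary to (3.6). By (3.7), $\gamma_1=1$.

Second, $v_1-g_1>-5$. Otherwise $g'=g-(8,0)$ satisfies $2\le v_1-g_1'\le3$, so it is read by a register with sign vector $\gamma(g')$. By (3.7),

$$\frac{G(\bar g)-G(\bar g')}{8L}>\frac{\varepsilon}{4LM}\ge30\eta,$$

and thus $V(g,\gamma)-V(g',\gamma(g'))>29\eta$. The two terms of the form $\eta\gamma^\top(v-g)$ in (3.5) differ by at most $28\eta$. The last term of (3.5) is no larger for $g'$ than for $g$. So that register has a smaller score than $r$, again contrary to (3.6).

These two facts and (2.7) show that every active score has left derivative at least $\eta$ in $v_1$. The left derivative of $F$ in $v_1$ is then at least

$$\eta/2-16\delta^3L_1-16\delta L_1>0,$$

which contradicts stationarity. The case $v_1<M$, $\partial_1G(\bar v)<-\varepsilon$ is the same with $g'=g+(8,0)$ and right derivatives. The second coordinate is treated in the same way. □

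We now remove the nonsmooth terms. In each reader, replace $e$ by a variable $e\ge0$ subject to $e\ge\pm R-\rho-8$. Each score is a maximum of seven affine functions; replace it by a variable $\ell_r$ bounded below by these functions. Give the new variables boxes that contain the ranges of the functions they replace.

Call the resulting quadratic program $(\mathrm{QP}_0)$. Including $\sum_r\omega_r\le1$, it has $48\cdot2+16\cdot7+1=209$ inequalities besides its box.

**Lemma 5.** *At every KKT point of $(\mathrm{QP}_0)$, the point $\bar v$ satisfies (2.1).*

**Proof.** The objective is strictly increasing in each $e$ and each $\ell_r$. At a KKT point, these variables therefore equal the piecewise affine functions they replace. Those functions are affine along a short initial segment of any ray. Hence every feasible direction for $F$ lifts to a feasible direction of $(\mathrm{QP}_0)$ with the same derivative. The point is thus stationary for $F$, and Lemma 4 applies. □

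We can now state the main result.

**Theorem 1.** *Computing a KKT point of a separable QP (1.1) with 304 equality and 209 inequality coupling constraints is CLS-complete. This remains true if $f$ is concave, $\theta$ is strictly convex and $y$ has at most 304 components.*

**Proof.** Build $(\mathrm{QP}_0)$ with the coefficients (2.5). Its objective is a separable concave quadratic plus multiples of the following squares of affine functions:

- three for each reader, from (2.6);
- one for each reader, namely $R^2$;
- two for each reader, from $4\rho e=(\rho+e)^2-(\rho-e)^2$;
- one for each register, from $2\omega_r\ell_r=(\omega_r+\ell_r)^2-\omega_r^2-\ell_r^2$.

There are $48\cdot6+16=304$ such functions. Introduce a variable for each, together with its defining equation and redundant bounds. This changes the feasible set by an affine bijection, so KKT points correspond. Put the new variables whose squares have positive coefficients in $y$, and all other variables in $x$. Make each inequality two-sided by a redundant bound. The result has the stated form, and hardness follows from Lemma 5 and Remark 1.

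For membership, Lemma 6 below reduces the problem to a box-constrained QP, whose KKT problem is in CLS [7]. □

Since local minimizers are KKT points, finding a local minimizer of these problems is CLS-hard as well. This should be compared with the algorithm of [3] for $m=1$.

## 4 An extension to the augmented Lagrangian subproblem

After slack variables are added, a QP with the constraints of (1.1) becomes

$$\min\{q(u)\mid\mathcal Au=c,\ u\in\mathcal U\},\tag{4.1}$$

where $\mathcal A$ has $m$ rows and $\mathcal U$ is a bounded box, which we may assume to have nonempty interior. Call $u\in\mathcal U$ a *$t$-KKT point* if $\|\mathcal Au-c\|_\infty\le t$ and there is a $\lambda$ with the following property. The $i$-th component of $\nabla q(u)-\mathcal A^\top\lambda$ is at most $t$ unless $u_i$ is at its lower bound, and at least $-t$ unless $u_i$ is at its upper bound.

The next lemma uses the standard rounding by linear programming, as in [7]. It does not require $q$ to be separable.

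**Lemma 6.** *Let $q$ be quadratic and (4.1) feasible. One can compute $t_0,\beta>0$ in polynomial time such that:*

*(i) any rational $t_0$-KKT point of (4.1) yields an exact KKT point in polynomial time;*

*(ii) every KKT point of $q(u)+\frac\beta2\|\mathcal Au-c\|^2$ on $\mathcal U$ is a $t_0$-KKT point of (4.1).*

**Proof.** (i) Fix the coordinates that the given point has at a bound, and impose both gradient inequalities on all other coordinates. The $t$-KKT conditions then become linear in $(u,\lambda,t)$. Minimize $t\ge0$ subject to them. The size of this linear program is polynomially bounded, uniformly in the choice of coordinates. Its value is therefore either zero or at least $2^{-\pi}$, where $\pi$ is a known polynomial in the input size [13]. Take $t_0=2^{-\pi-1}$.

(ii) Let $u$ be such a point and let $u^0$ be feasible for (4.1). Stationarity in the direction $u^0-u$ gives

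$$\beta\|\mathcal Au-c\|^2\le\nabla q(u)^\top(u^0-u)\le C_0,$$

where $C_0>0$ is computable from $q$ and $\mathcal U$. Take $\beta=C_0/t_0^2$ and $\lambda=-\beta(\mathcal Au-c)$. □

**Theorem 2.** *Computing a KKT point of a box-constrained QP is CLS-complete even if its Hessian is given as a diagonal matrix plus a positive semidefinite matrix of rank at most 513.*

**Proof.** Apply Lemma 6 to the instances of Theorem 1. The penalized objective has Hessian $\nabla^2q+\beta\mathcal A^\top\mathcal A$, where $\nabla^2q$ is diagonal. Membership is shown in [7]. □

**Remark 2.** The penalized objective is the augmented Lagrangian of [1] with multiplier zero, so finding a stationary point of this one subproblem is already hard. Also, by Lemma 6(i), no method finds a $t$-KKT point of the problems in Theorem 1 in time polynomial in the input size and $\log(1/t)$, unless all of CLS is solvable in polynomial time. Bounds polynomial in $1/t$ and fast local rates are not excluded.

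The hard instances have many concave terms and large coefficients. Standard arguments show that neither feature can be removed.

**Proposition 1.** *Fix $m$ and let $q$ be a separable quadratic. A global minimizer of (4.1) can be computed in polynomial time if (a) the number of strictly concave terms is bounded, or (b) $\mathcal A$ and the bounds of $\mathcal U$ are integers written in unary.*

**Proof.** (a) Consider a convex term $q_i$ on $[l_i,\bar l_i]$, with column $\mathcal A_i$. At a KKT point with multiplier $\lambda$, we have $u_i=l_i$ if $\mathcal A_i^\top\lambda<q_i'(l_i)$, and $u_i=\bar l_i$ if $\mathcal A_i^\top\lambda>q_i'(\bar l_i)$. Otherwise $q_i'(u_i)=\mathcal A_i^\top\lambda$. The applicable case is constant on each of the polynomially many faces of a hyperplane arrangement in $\mathbb R^m$.

Enumerate these faces. For each strictly concave term, also enumerate whether its variable is at the lower bound, is at the upper bound, or satisfies $q_i'(u_i)=\mathcal A_i^\top\lambda$. Each choice makes the KKT conditions a linear system. Two solutions $u,u'$ of one system satisfy $\nabla q(u)^\top(u'-u)=\nabla q(u')^\top(u'-u)=0$, so $q(u)=q(u')$. It suffices to compare one solution from each system.

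(b) At a minimizer, at most $m$ strictly concave variables are off their bounds. Otherwise a null vector of their columns gives a feasible segment of negative curvature through the minimizer. Enumerate these variables. The other strictly concave variables contribute one of polynomially many integer vectors to $\mathcal Au$, and dynamic programming finds the cheapest way to obtain each vector. Apply (a) to each remaining problem. □

## 5 Applications

This section turns to economic dispatch. Its constraint coefficients all lie in $\{0,\pm1\}$, so Theorem 1 does not apply directly.

### 5.1 Problem description

Let $p_{i,t}$ be the output of unit $i=1,\dots,N$ in period $t=1,\dots,T$, and let the initial outputs $p_{i,0}$ be given. The problem is

$$\begin{array}{ll}\min&\sum_{i,t}\big(b_{i,t}p_{i,t}^2+c_{i,t}p_{i,t}\big)\\ \text{s.t.}&\sum_ip_{i,t}=p_{D,t},\\ &p_{i,\min}\le p_{i,t}\le p_{i,\max},\\ &-D_i\le p_{i,t}-p_{i,t-1}\le U_i.\end{array}\tag{5.1}$$

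The balance, output and ramp constraints are exactly those of [1]. There each unit has a cubic cost that does not depend on $t$. Thus the instances of (5.1) with *time-invariant* costs, $b_{i,t}=b_i$ and $c_{i,t}=c_i$, are instances of that model. The cost coefficients may have either sign.

### 5.2 Complexity results and analysis

We first represent a quadratic function by a network, using Thomson's principle for resistor networks [14]. Then we represent each arc by a generating unit. Flows may be negative.

**Lemma 7.** *Let $\Theta(\zeta)=\frac12\zeta^\top H\zeta+h^\top\zeta$ on a bounded box in $\mathbb R^d$. One can construct in polynomial time a network on the $2d+2$ nodes $\mathsf s,\mathsf h,1',\dots,d',1,\dots,d$, with bounded arcs and separable quadratic costs, that has the following property for every $\zeta$ in the box. On the flows that carry $\zeta_k$ from $\mathsf s$ to $k$ for all $k$, the cost is strictly convex, its minimizer is linear in $\zeta$, and its minimum is $\Theta(\zeta)$.*

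**Proof.** Choose $\mu$ so that all entries of $J=H+\mu\mathbf 1\mathbf 1^\top$ are at least 1, and choose a rational $\tau\ge4d\|J\|^2$. Then

$$Y:=(\tau I+J)^{-1}=\tau^{-1}I-\tau^{-2}J+\tau^{-2}J^2Y,$$

and the entries of the last term are at most $\tau^{-2}/2$ in absolute value. So $Y$ has negative off-diagonal entries and positive row sums.

Join $k'$ to $l'$ with conductance $-Y_{kl}$, and $\mathsf h$ to $k'$ with conductance $(Y\mathbf 1)_k$. A flow $\varphi$ through conductance $\kappa$ costs $\varphi^2/(2\kappa)$. The Laplacian grounded at $\mathsf h$ is $Y$. Hence the cheapest flow carrying $\zeta_k$ from $\mathsf h$ to each $k'$ is linear in $\zeta$ and costs $\frac12\zeta^\top(\tau I+J)\zeta$.

Add an arc $\mathsf s\to\mathsf h$ with cost $-\mu\varphi^2/2$, and arcs $k'\to k$ with costs $h_k\varphi-\tau\varphi^2/2$. Their flows are $\mathbf 1^\top\zeta$ and $\zeta_k$, so the total minimum is $\Theta(\zeta)$. Choose arc bounds that contain all these minimizers in their interior. □

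**Lemma 8.** *Let $0\le j<k\le T$ and $U>0$. Consider a unit with $p_0=p_{\min}=0$, $p_{\max}=(k-j)U$ and both ramp limits equal to $U$. Put $c=(j+k+1)/2$. Over its feasible profiles, $\chi(p)=\sum_t(c-t)p_t$ is minimized exactly by*

$$p_t=\begin{cases}0,&t\le j,\\ \varphi+(t-j-1)U,&j<t\le k,\\ p_{\max},&t>k,\end{cases}\qquad\varphi\in[0,U].\tag{5.2}$$

*On these profiles, a suitable time-invariant quadratic cost equals any prescribed quadratic in $\varphi$, up to a constant.*

**Proof.** The coefficient $c-t$ is positive for $t\le j$ and negative for $t>k$. The partial sums $C_t=\sum_{t'=j+1}^t(c-t')$ are positive for $j<t<k$, and $C_k=0$. Thus

$$\sum_{t=j+1}^k(c-t)p_t=-\sum_{t=j+1}^{k-1}C_t(p_{t+1}-p_t).$$

The profiles (5.2) are exactly the feasible ones that minimize all these terms at once. On them, the cost $\sum_t(b'p_t^2+c'p_t)$ has $\varphi^2$-coefficient $(k-j)b'$, and $c'$ adjusts the $\varphi$-coefficient freely. □

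**Theorem 3.** *Computing a KKT point of a feasible instance of (5.1) is CLS-complete in each of the following cases.*

*(i) The costs are time-invariant and $T$ is part of the input. This holds even if the load is nondecreasing, $D_i=U_i$ and $p_{i,0}=p_{i,\min}=0$.*

*(ii) The horizon is fixed at $T=1351$, and the costs may depend on the period.*

**Proof.** Membership follows from Lemma 6 and [7].

(i) Start from the problem of finding a KKT point of a quadratic $\Theta$ on a box in $\mathbb R^d$. To the network of Lemma 7, add *return arcs* $k\to\mathsf s$ with zero cost and the bounds of $\zeta_k$. Consider circulations in this network.

At a KKT circulation, the flow on the other arcs minimizes a strictly convex function for the given $\zeta$. It is therefore the linear minimizer of Lemma 7. Restricting stationarity to the graph of this linear map shows that $\zeta$ is a KKT point of $\Theta$.

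Put $T=2d+1$ and label the nodes $0,\dots,T$, giving node $k$ the label $k-1$ and $\mathsf s$ the label $T$. Orient every arc from its lower to its higher label, changing the sign of its flow where necessary. Replace the arc between labels $j<k$ by the unit of Lemma 8. Here $U$ is the length of the arc's flow interval, and $\varphi$ is the flow minus its lower bound. Give the unit the time-invariant cost that reproduces the arc cost, and let $F_0$ be the sum of these costs.

Define the loads as the total outputs of the profiles (5.2) for one feasible circulation. They are nondecreasing. For profiles of the form (5.2), the balance equation of period $t$ says that the total flow from labels below $t$ to labels at least $t$ is zero. These $T$ equations are equivalent to flow conservation. Hence the feasible circulations correspond affinely to the face $\mathcal F$ of the dispatch polytope on which $\chi=\sum_i\chi_i$ is minimal.

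Use the objective $F_0+\Omega\chi$. A KKT point $p$ minimizes the linear function $\nabla F_0(p)^\top p'+\Omega\chi(p')$ over feasible $p'$, so it is a convex combination of minimizing vertices. At a vertex outside $\mathcal F$, the function $\chi$ exceeds its minimum by at least $2^{-\pi}$, with $\pi$ polynomial in the input size. Choose $\Omega$ so that $\Omega2^{-\pi}$ exceeds the diameter of the polytope times a bound on $\|\nabla F_0\|$. Then no such vertex is minimizing. So $p\in\mathcal F$, and $p$ gives a KKT circulation.

Finally add $\Omega\sum_{i,t}t\,p_{i,t}$ to the objective. This term is constant on the feasible set, and it makes all costs time-invariant.

(ii) Build $(\mathrm{QP}_0)$ with $\Lambda\ge7$ and, in place of (2.5),

$$h_{ij}=w_iw_j\quad(i<j),\qquad h_{jj}=(6-7/\Lambda)w_j^2 .$$

Condition (2.4) follows from (2.2). All $h_{ij}\ge1$, so (2.8) can be met.

In each reader put $u_j^\pm=w_jx_j^\pm$ and $S^\pm=\sum_ju_j^\pm$. Then $z=S^+-S^-$ and $\rho=W-S^+-S^-$. Up to linear terms,

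$$\Lambda P-\tfrac12\sum_j\big((u_j^+)^2+(u_j^-)^2\big)=-\tfrac\Lambda2(S^++S^-)^2+\tfrac{\Lambda-1}2\sum_j\big[(7u_j^++u_j^-)^2-48(u_j^+)^2\big].$$

All other terms, and all 209 inequalities, involve the digits only through the sums $S^\pm$. Add 209 slack variables and apply Lemma 6 to obtain a box-constrained QP. Next substitute

$$7u_j^+=\xi_{j,1}+\dots+\xi_{j,7},\qquad u_j^-=\xi_{j,8},\qquad\xi_{j,l}\in[0,w_j].$$

This maps the new box linearly onto the old one, so it maps KKT points to KKT points.

The objective is now $\Theta(\zeta)$ plus one term for each level of each reader. That term is a quadratic in $\xi_{j,1}+\dots+\xi_{j,7}$ plus a quadratic in $\xi_{j,1}+\dots+\xi_{j,8}$. The vector $\zeta$ consists of the eight sums $\sum_j\xi_{j,l}$ of each reader, listed consecutively, and the $2+16+16+48+209=291$ other variables. Its dimension is $d=384+291=675$.

Repeat the construction of (i) for $\Theta$, with $T=2d+1=1351$. Each variable gets its own return arc, leaving the node of the component of $\zeta$ to which it contributes. The only further change is that the eight return arcs of a level are represented by a single unit.

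Let the eight sums of that level's reader be $\zeta_{k+1},\dots,\zeta_{k+8}$. The unit has ramp limits $D=U=w_j/2$, initial output $TU$, and redundant output bounds $[0,2TU]$. Its function $\chi_i$ is the sum of its ramps $p_t-p_{t-1}$ over $t\notin\{k+1,\dots,k+8\}$. The minimizers of $\chi_i$ are exactly the profiles

$$p_t=(T-t)U+\sum_{l:\,k+l\le t}\xi_{j,l},\qquad\xi_{j,l}\in[0,w_j].$$

Thus $\xi_{j,l}$ enters the balance equations of periods $k+l,\dots,T$, as its return arc requires. The term of this level is a quadratic in $p_{k+7}$ plus a quadratic in $p_{k+8}$, which (5.1) allows. Include it in $F_0$.

The argument of (i) now shows that every KKT dispatch gives a KKT point of the box-constrained QP. By Lemmas 6 and 5, it yields a solution of (2.1) in polynomial time. □

## 6 Conclusions

We have shown that a separable objective and a fixed number of coupling constraints do not make KKT points of nonconvex QPs easy to compute. The proof rests on a reader that evaluates a circuit through a bounded number of linear forms and has a single stationary point for each valid input. The hardness passes to the augmented Lagrangian subproblem and to ramp-constrained economic dispatch.

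The constants 513 and 1351 have not been optimized, and the following questions are not settled here.

(i) What is the least $m$ for which the problem is CLS-complete? The case $m=1$ is polynomial [3], and $m=2$ is open.

(ii) Is dispatch hard when the horizon is fixed and the costs are also time-invariant? Theorem 3 treats each restriction separately.

(iii) Is dispatch hard for a short horizon, such as $T=24$?
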